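# Optimal sampling in the random projection method for stochastic split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the random projection method can reduce the largest constraint violation when its sampling distributions are chosen in the best possible way. We consider consistent problems in $\mathbb R^n$, for fixed $n\ge2$, with arbitrary collections of closed convex sets. The starting point ranges over a ball around a solution, and the step sizes are at most $1/L$. Up to logarithmic factors, the optimal worst-case rate for the expected violation, averaged over $k$ iterations, is $k^{-\min\{1/2,\,2/(n+1)\}}$ for split feasibility and $k^{-\min\{1/2,\,2/n\}}$ for convex feasibility. With a Slater ball of fixed radius, the optimal rate of the last iterate is $k^{-2/(n-1)}$, again up to logarithms. The lower bounds hold for all sampling distributions and mini-batch sizes.

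## 1 Introduction

Let $A$ be a nonzero $m\times n$ matrix, and let $\{C_i\}_{i\in\mathcal I}$ and $\{Q_i\}_{i\in\mathcal J}$ be arbitrary collections of closed convex sets in $\mathbb R^n$ and $\mathbb R^m$. We study the problem

$$\text{Find } x\in\bigcap_{i\in\mathcal I}C_i\ \text{ such that }\ Ax\in\bigcap_{i\in\mathcal J}Q_i. \tag{SSF}$$

Its finite version is due to Censor et al. [5]. If every $Q_i$ equals $\mathbb R^m$, it is the convex feasibility problem, for which stochastic methods were developed in [4, 12, 13].

Yen [15] chooses distributions $\mathcal P$ on $\mathcal I$ and $\mathcal Q$ on $\mathcal J$, and applies mini-batch stochastic gradient steps to

$$\mathcal F(x)=\tfrac12\mathbf E\left[\operatorname{dist}^2(x,C_\omega)+\beta\operatorname{dist}^2(Ax,Q_\theta)\right],\qquad \omega\sim\mathcal P,\ \theta\sim\mathcal Q .$$

For consistent problems, [15, Proposition 3.4] gives $\mathbf E\mathcal F(\hat x^k)=O(1/k)$ at an averaged point $\hat x^k$. It also gives a linear rate if $\mathcal F$ is linearly regular, that is, bounded below by a multiple of the squared distance to the solution set. Later results for stochastic gradient methods, such as the last-iterate bounds of [14], also concern the expected loss.

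However, (SSF) requires every constraint to hold, and the distributions are not part of its data. We therefore ask how small the *largest* violation can be made by choosing them well. The answer is $k^{-\gamma}$, up to logarithms, with the following exponents.

| Consistent problems in $\mathbb R^n$ | Expected largest violation | Optimal $\gamma$ |
|---|---|---|
| (a) split feasibility | mean over $k$ iterates | $\min\{1/2,\ 2/(n+1)\}$ |
| (b) convex feasibility | mean over $k$ iterates | $\min\{1/2,\ 2/n\}$ |
| (c) either, with a Slater ball of fixed radius | last iterate | $2/(n-1)$ |

In (a) and (b), always selecting the most violated constraints has worst-case exponent $1/2$. Thus independent sampling from fixed distributions matches this exponent exactly when $n\le3$ for split feasibility, and when $n\le4$ for convex feasibility.

Optimal sampling probabilities have been studied for finite linear systems [6, 8]. For sampled semi-infinite programs, the largest violation is bounded in [10, 11] under regularity assumptions on the dependence of the constraints on their index. Our index sets have no structure, and our exponents depend only on $n$.

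We use the polytope approximation method of Dudley [7] and Bronshtein and Ivanov [3]. Its combination with an affine normalization is familiar from coresets [1]. This method explains the exponent in (c). Together with the $O(1/k)$ bound on $\mathcal F$, it gives only $2/(n+3)$ in (a) and (b); see Remark 4.6. To reach the optimal exponents, we weight each constraint according to the width, in its normal direction, of a set of approximate solutions. The matching examples contain a slow drift which keeps pushing the iterates across a curved boundary.

Section 2 fixes the setting and gives the geometric lemmas. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

## 2 Problem formulation

Let $n\ge2$. Unspecified constants, including those in $O(\cdot)$, depend only on $n$. We assume that the solution set $S$ of (SSF) is nonempty and that the starting point lies in a given ball centered at a solution. After translation and scaling,

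$$\|A\|=1,\qquad 0\in S,\qquad x^0\in B:=\{x:\|x\|\le1\}.$$

The distributions may depend on the problem, but must serve all $x^0\in B$. We take $\mathcal I,\mathcal J$ nonempty and disjoint, and put

$$\phi_i(x)=\begin{cases}\operatorname{dist}(x,C_i),&i\in\mathcal I,\\ \operatorname{dist}(Ax,Q_i),&i\in\mathcal J,\end{cases}\qquad v(x)=\sup_i\phi_i(x).$$

Each $\phi_i$ is convex, $1$-Lipschitz, and differentiable where it is positive. The largest violation satisfies $v\le\operatorname{dist}_S$.

The problem has a *Slater ball of radius* $r\in(0,1]$ if there is $y\in B$ such that every $C_i$ contains the ball $B(y,r)$ and every $Q_i$ contains $B(Ay,r)$.

We use two classical results.

- **Helly's theorem.** If compact convex subsets of $\mathbb R^d$ have empty intersection, then at most $d+1$ of them do.
- **John's theorem** [9]. For a convex body $K\subset\mathbb R^d$, there are a point $z$ and an ellipsoid $\mathcal E$ centered at $0$ with $z+\mathcal E\subset K\subset z+d\mathcal E$.

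We write $\|\cdot\|_{\mathcal E}$ for the norm with unit ball $\mathcal E$, and $h_{\mathcal E}(a)=\max_{y\in\mathcal E}\langle a,y\rangle$.

The first lemma is Dudley's construction, combined with Helly's theorem so that only members of a given collection are used.

**Lemma 2.1.** *Let $D$ be the unit ball of a $d$-dimensional Euclidean space, $1\le d\le n$. Let $K_i$ be closed convex sets, $K=D\cap\bigcap_iK_i$, and $0<\eta\le1$. There are $O(\eta^{-(d-1)/2})$ of the sets $K_i$ such that every $x\in D$ with $\operatorname{dist}(x,K)\ge\eta$ lies outside one of them.*

*Proof.* If $K$ is empty, apply Helly's theorem. Otherwise put $\delta=\sqrt\eta/2$, and take a $\delta$-net of the sphere of radius $3$ with $O(\eta^{-(d-1)/2})$ points. For each net point $y$, the compact convex set

$$D_y=\{x\in D:\langle y-P_Ky,\ x-P_Ky\rangle\ge\eta\}$$

misses $K$. By Helly's theorem, it misses the intersection of at most $d+1$ sets $K_i$. Select these sets.

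It remains to show that each $x$ in the statement lies in some $D_y$. Let $p=P_Kx$, and let the ray from $p$ through $x$ meet the sphere at $y_0$. Then $P_Ky_0=p$ and $\|y_0-p\|\ge2$. Choose a net point $y$ within $\delta$ of $y_0$, and put $p'=P_Ky$. Since $P_K$ and $I-P_K$ are nonexpansive,

$$\langle y-p',x-p\rangle\ge(2-\delta)\eta,\qquad \langle y-p',p-p'\rangle\ge\langle y_0-p,p-p'\rangle-\delta^2\ge-\delta^2 .$$

The sum is at least $\eta$. □

**Lemma 2.2.** *Let $Z\subset\mathbb R^n$ be compact and convex, $b\in\mathbb R$, and $0<\delta\le\Lambda$. Let $\mathcal L$ be a collection of $1$-Lipschitz affine functions, each varying by at most $\Lambda$ on $Z$. There is a finite $\mathcal L'\subset\mathcal L$ such that, for $x\in Z$,*

$$\ell(x)>b+\delta\text{ for some }\ell\in\mathcal L\quad\Longrightarrow\quad \ell'(x)>b\text{ for some }\ell'\in\mathcal L'.$$

*Its size can be taken to be*

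*(i) $O((\Lambda/\delta)^{(n-1)/2})$ in general;*

*(ii) $O((W/\delta)(\Lambda/\delta)^{(n-2)/2})$ if $Z$ lies in a slab of width $W\ge\delta$.*

*Proof.* (i) Let $d=\dim Z$; the case $d=0$ is trivial. By John's theorem, the affine hull of $Z$ has a Euclidean structure in which $Z$ lies between concentric balls of radii $1/d$ and $1$. In this structure, each $\ell$ is $d\Lambda$-Lipschitz. Apply Lemma 2.1 to the sets $\{\ell\le b\}$ with $\eta=\delta/(d\Lambda)$. This selects $O((\Lambda/\delta)^{(d-1)/2})$ functions.

(ii) Cut $Z$ into $O(W/\delta)$ convex pieces, each within $\delta/4$ of a hyperplane, and project each piece onto its hyperplane. Function values change by at most $\delta/4$. Apply the proof of (i) to each projection, with $d\le n-1$ and with $(b+\delta/4,\delta/2,2\Lambda)$ in place of $(b,\delta,\Lambda)$. □

For $0<\tau\le1$, put $S_\tau=\{x\in B:v(x)\le\tau\}$. This set contains $\tau B$. Fix $z_\tau$ and $\mathcal E_\tau$ with

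$$z_\tau+\mathcal E_\tau\subset S_\tau\subset z_\tau+n\mathcal E_\tau .$$

Since $0\in S_\tau\subset B$, we have $\mathcal E_\tau\subset B$ and $\tau B\subset S_\tau\subset2n\mathcal E_\tau$.

**Lemma 2.3.** *There is a list of $O(1)$ indices with the following property. If $x\in B$ and $M:=\|x\|_{\mathcal E_\tau}/(4n)\ge1$, then $\phi_i(x)\ge M\tau$ for an index $i$ in the list.*

*Proof.* Apply Lemma 2.1 with unit ball $4n\mathcal E_\tau$, sets $B\cap\{\phi_i\le\tau\}$, and $\eta=1/2$. It gives $\phi_i(x/M)>\tau$ for a listed index. Convexity and $\phi_i(0)=0$ finish the proof. □

## 3 Algorithm and its convergence analysis

Put $g_i=\nabla(\phi_i^2/2)$. Thus $g_i(x)=x-P_{C_i}x$ for $i\in\mathcal I$, and $g_i(x)=A^T(Ax-P_{Q_i}Ax)$ for $i\in\mathcal J$.

**Algorithm** [15]. Fix $N\ge1$, $\beta>0$, and deterministic step sizes $0<\alpha_j\le1/L$, where $L=1+\beta$. At iteration $j\ge0$, draw independent indices $\omega_j^1,\dots,\omega_j^N\sim\mathcal P$ and $\theta_j^1,\dots,\theta_j^N\sim\mathcal Q$, and set

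$$x^{j+1}=x^j-\frac{\alpha_j}N\sum_{l=1}^N\left[g_{\omega_j^l}(x^j)+\beta g_{\theta_j^l}(x^j)\right].$$

Each iteration is a gradient step on a convex $L$-smooth function, so it is nonexpansive. It also fixes every point of $S$. Hence the iterates remain in $B$, the sequence $\operatorname{dist}_S(x^j)$ is nonincreasing, and

$$\|x^l-x^j\|\le2\operatorname{dist}_S(x^j)\qquad(l\ge j). \tag{1}$$

Throughout this section, $\beta=1$, $\alpha_j=1/4$, and $N$ is arbitrary.

**Choice of the distributions.** For each level $s\ge1$, the proofs below specify $O(s^3)$ finite lists of indices, depending only on the problem. Give each nonempty list of level $s$ the weight $cs^{-5}$, spread uniformly over its members. For small $c$, the total weight is at most one. Complete the weights on $\mathcal I$ and on $\mathcal J$ to probability distributions $\mathcal P$ and $\mathcal Q$ by putting the missing mass on one index of each.

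Write $\nu=\mathcal P+\mathcal Q$, a measure of mass two. When working at level $s$, we put $k=2^s$ and write $\lesssim$ for an inequality up to a factor $O(s^{O(1)})$. Then

$$\nu(\{i\})\gtrsim1/|\mathcal N|\qquad\text{for each member $i$ of a list $\mathcal N$ of level $s$.} \tag{2}$$

A Fejér monotone sequence has finite length if its target set has interior [2, Chapter 5]. We need a version of this fact for an ellipsoid of approximate solutions.

**Lemma 3.1.** *Let $\mathcal E$ be a centered ellipsoid or $\{0\}$, and suppose that $v\le\sigma$ on $z+\mathcal E/2$. Put*

$$G(x)=\int\left[\phi_i(x)^2+h_{\mathcal E}(g_i(x))\right]d\nu(i).$$

*Then*

$$\mathbf E\left[\|x^{j+1}-z\|^2\mid x^j\right]\le\|x^j-z\|^2-\tfrac14G(x^j)+\sigma^2 .$$

*Proof.* Write $x=x^j$. If $\phi_i(x)>0$, then $\phi_i(x)+\langle\nabla\phi_i(x),y-x\rangle\le\sigma$ for all $y\in z+\mathcal E/2$. Maximize over $y$ and multiply by $\phi_i(x)$ to obtain

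$$\langle g_i,x-z\rangle\ge\phi_i^2+\tfrac12h_{\mathcal E}(g_i)-\sigma\phi_i\ge\tfrac34\phi_i^2+\tfrac12h_{\mathcal E}(g_i)-\sigma^2 .$$

This also holds if $\phi_i(x)=0$. Since $\|g_i\|\le\phi_i$, the conditional expectation is at most

$$\|x-z\|^2-\tfrac12\int\langle g_i,x-z\rangle\,d\nu+\tfrac18\int\phi_i^2\,d\nu .$$

Combining the two estimates proves the lemma. □

**Proposition 3.2.** *If the problem has a Slater ball of radius $r$, there are countably supported $\mathcal P,\mathcal Q$ such that, for all $x^0\in B$, $N\ge1$ and $k\ge2$,*

$$\mathbf E\,v(x^k)\le\mathbf E\operatorname{dist}_S(x^k)=O\left((\log 2k)^{O(1)}(kr^2)^{-2/(n-1)}\right).$$

*Proof.* By monotonicity, we may assume $k=2^s$. The lists of level $s$ are those given by Lemma 2.1 for the ball $B$, the sets $\{\phi_i=0\}$, and $\eta=2^{-1},\dots,2^{-2s}$.

Let $x\in B$ have $D:=\operatorname{dist}_S(x)\ge4k^{-2}$. Choose one of these $\eta$ with $4\eta\le D<8\eta$. Let $y$ be the center of the Slater ball. The point $x'=(1-\eta)x+\eta y\in B$ is at distance at least $\eta$ from $S$, so $\phi_i(x')>0$ for a listed index $i$.

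It follows that $\phi_i(x)\ge\eta r$. Indeed, if $x=p+w$ with $p\in C_i$ and $\|w\|<\eta r$, then

$$x'=(1-\eta)p+\eta\left(y+\tfrac{1-\eta}{\eta}w\right)\in C_i .$$

The same argument applies to $Ax$ and $Q_i$. By (2),

$$\int\phi_i(x)^2d\nu\ge4\lambda D^{2+2q},\qquad q=\frac{n-1}4,\quad\lambda\gtrsim r^2 .$$

Put $u_j=\mathbf E\operatorname{dist}_S^2(x^j)$. Lemma 3.1, with $z=P_Sx^j$, $\mathcal E=\{0\}$ and $\sigma=0$, and Jensen's inequality give

$$u_{j+1}\le u_j-\lambda\left(u_j^{1+q}-(16k^{-4})^{1+q}\right).$$

If $u_k>32k^{-4}$, then for every $j<k$ we have $u_{j+1}\le u_j-\lambda u_j^{1+q}/2$, and hence $u_{j+1}^{-q}\ge u_j^{-q}+q\lambda/2$. In either case, $u_k\le32k^{-4}+(q\lambda k/2)^{-1/q}$. Taking square roots proves the claim. □

The next theorem needs no constraint qualification.

**Theorem 3.3.** *Put $p=\max\{2,(n+1)/2\}$ for a consistent split feasibility problem, and $p=\max\{2,n/2\}$ for a consistent convex feasibility problem. There are countably supported $\mathcal P,\mathcal Q$ such that, for all $x^0\in B$, $N\ge1$ and $k\ge2$,*

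$$\frac1k\sum_{j=0}^{k-1}\mathbf E\,v(x^j)=O\left((\log 2k)^{O(1)}k^{-1/p}\right).$$

*By convexity, the same bound holds for the expected violation of the averaged point.*

*Proof.* By summing over dyadic intervals, it suffices to bound the mean over $k\le j<2k$ for $k=2^s$. Put

$$\tau=k^{-1/2},\qquad\varepsilon=k^{-1/p}\ge\tau,\qquad\mathcal E=\mathcal E_\tau,\qquad M(x)=\max\left\{1,\frac{\|x\|_{\mathcal E}}{4n}\right\}.$$

On $B$ we have $M(x)\le2^s$. Let $G$ be as in Lemma 3.1. Include the list of Lemma 2.3 at level $s$, so that

$$M(x)^2\lesssim1+kG(x)\qquad(x\in B). \tag{3}$$

Lemma 3.1 with $z=z_\tau$ and $\sigma=\tau$ gives

$$\sum_{j=k}^{2k-1}\mathbf E\,G(x^j)\le20. \tag{4}$$

*Step 1: a pointwise estimate for split feasibility.* A *tangent* of $\phi_i$ is a function $y\mapsto\phi_i(x)+\langle\nabla\phi_i(x),y-x\rangle$, where $\phi_i(x)>0$. It is a $1$-Lipschitz minorant of $\phi_i$. Let $\mathcal L_l$ consist of all tangents, of all the functions $\phi_i$, whose gradient $a$ satisfies $h_{\mathcal E}(a)\le2^{-l}$. Since $\mathcal E\subset B$, every tangent belongs to $\mathcal L_0$.

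Consider the $O(s^3)$ triples $(t,l,M)$ with

$$t\in\{2^{-1},\dots,2^{-s}\},\qquad l\in\{0,\dots,\log_2(1/t)\},\qquad M\in\{1,2,4,\dots,2^s\}.$$

Put $\delta=t/(2s+2)$ and $b_l=t-l\delta$. Apply Lemma 2.2(i) to $\mathcal L_l$ with

$$Z=B\cap4nM\mathcal E,\qquad b=b_{l+1},\qquad\Lambda=8n\min\{1,M2^{-l}\}.$$

The indices of the selected tangents form a list $\mathcal N(t,l,M)$ of level $s$. Since $p-1\ge\max\{1,(n-1)/2\}$,

$$|\mathcal N(t,l,M)|=O\left((\Lambda/\delta)^{p-1}\right)\lesssim M2^{-l}t^{1-p}. \tag{5}$$

Let $x\in B$ with $v(x)>2\varepsilon$. Choose $t$ and $M$ with $t<v(x)\le2t$ and $M(x)\le M<2M(x)$. Let $l\le\log_2(1/t)$ be the largest index for which some $\ell\in\mathcal L_l$ has $\ell(x)>b_l$. The index $0$ qualifies, so $l$ exists. By construction, some $i\in\mathcal N(t,l,M)$ satisfies

$$\phi_i(x)>b_{l+1}\ge t/2 .$$

If $2^{-l}=t$, then $\phi_i(x)^2\ge t2^{-l}/4$. Otherwise, maximality of $l$ shows that the tangent of $\phi_i$ at $x$ is not in $\mathcal L_{l+1}$, and so $h_{\mathcal E}(g_i(x))\ge t2^{-l}/4$. In both cases, (2) and (5) give

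$$G(x)\gtrsim\frac{t2^{-l}}{M2^{-l}t^{1-p}}\gtrsim\frac{v(x)^p}{M(x)}. \tag{6}$$

*Step 2: a pointwise estimate for convex feasibility.* Now $p=\max\{2,n/2\}$. Let $r\ge0$ be the largest radius of a ball contained in $S\cap B$, and put $\chi=\max\{1,r/\varepsilon\}$.

For each $t$ above, put $\bar r=\max\{r,t\}$. If a ball of radius $\varrho>\bar r$ lies in $C_i+\bar rB$, comparison of support functions shows that the concentric ball of radius $\varrho-\bar r$ lies in $C_i$. Therefore $S_{\bar r}$ contains no ball of radius greater than $2\bar r$. In particular, $4n\mathcal E_{\bar r}$ lies in a slab of width $16n\bar r$.

Include at level $s$ the list of Lemma 2.3 for $\bar r$. It gives $G(x)\gtrsim t^2\ge t^p$ for $x\in B\setminus4n\mathcal E_{\bar r}$.

For the remaining points, repeat Step 1 with $Z\cap4n\mathcal E_{\bar r}$ in place of $Z$, using Lemma 2.2(ii). Since $p-1\ge\max\{1,(n-2)/2\}$, estimate (5) holds with an additional factor $\bar r/t$. This factor is at most $\chi$ when $t\ge\varepsilon$. Hence

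$$v(x)\lesssim\varepsilon+\big(\chi M(x)G(x)\big)^{1/p}\qquad(x\in B). \tag{7}$$

For split feasibility we put $\chi=1$, and (7) follows from (6).

*Step 3: compensation for $\chi$.* We claim that

$$\sum_{j=k}^{2k-1}\mathbf E\,G(x^j)\lesssim1/\chi. \tag{8}$$

If $\chi=1$, this is (4). Otherwise we have a convex feasibility problem with a ball $B(y,r)\subset S\cap B$, where $r>\varepsilon\ge\tau$. Include the lists of Proposition 3.2 at level $s$; its proof uses only (2).

Every point of $S_\tau$ is within $r$ of each $C_i$, so convexity gives $(y+S_\tau)/2\subset S$. We may thus apply Lemma 3.1 with $z=(y+z_\tau)/2$ and $\sigma=0$. Together with (1) and Proposition 3.2, it yields

$$\sum_{j=k}^{2k-1}\mathbf E\,G(x^j)\le4\,\mathbf E\left[\|x^k-z\|^2-\|x^{2k}-z\|^2\right]\le32\,\mathbf E\operatorname{dist}_S(x^k)\lesssim(kr^2)^{-2/(n-1)}.$$

Since $\chi\le1/\varepsilon$, we have $kr^2=\varepsilon^{2-p}\chi^2\ge\chi^p\ge\chi^{(n-1)/2}$. This proves (8).

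*Step 4: conclusion.* Let $X$ be an iterate whose index is chosen independently and uniformly from $\{k,\dots,2k-1\}$. By (3), (4) and (8), we have $\mathbf E M(X)^2\lesssim1$ and $\chi\mathbf E G(X)\lesssim1/k$. Hölder's inequality and (7) give

$$\mathbf E\,v(X)\lesssim\varepsilon+\big(\chi\mathbf E G(X)\big)^{1/p}\left(\mathbf E M(X)^{1/(p-1)}\right)^{1-1/p}\lesssim k^{-1/p}.\qquad\square$$

## 4 Examples and lower bounds

**Theorem 4.1.** *Let $n\ge2$ and $k\ge1$. Each of the classes (a), (b), (c) contains a problem, normalized as in Section 2, with the following property. For all $\mathcal P,\mathcal Q$, all $N\ge1$ and $\beta>0$, and all deterministic step sizes $0<\alpha_j\le1/L$, there is a random starting point in $B$, independent of the samples, such that*

$$\mathbf E\,v(x^j)\ge c\,k^{-\gamma}\qquad\text{for every }0\le j\le k.$$

*Here $c=c(n)>0$, and $\gamma$ is the exponent in the table of Section 1. In (a) one can take $m=n+1$. In (c) the Slater radius is $1/2$ and the problem does not depend on $k$.*

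By averaging, the same lower bound holds from some deterministic starting point, for either of the two error measures.

The three examples use one lemma. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, where $2\le d\le n$. Put

$$u_0=(\tfrac12,\tfrac{\sqrt3}2,0,\dots,0),\qquad\Omega=B(u_0,\tfrac15),\qquad U=\mathbb S\cap B(u_0,\tfrac1{10}).$$

For $u\in\mathbb S$, let $H_u=\{y:\langle u,y\rangle\le1\}$ and $d_u(y)=\operatorname{dist}(y,H_u)$. On $\Omega$ we have $y_1/\|y\|\ge1/4$ and $1/4\le1-y_1\le1$.

**Lemma 4.2.** *For every sufficiently small $c_0=c_0(d)>0$, the following holds. Let $0<t\le c_0$ and $j\le k$, and let $\mu_0,\dots,\mu_{j-1}$ be measures on $\mathbb S$ of mass at most one. For $\xi\in U$, let $y^0=(1+t)\xi,\ y^1,\dots,y^j$ be $3$-Lipschitz functions of $\xi$. Suppose that, as long as $y^0,\dots,y^l\in\Omega$,*

$$y^{l+1}=y^l-w_l+\sigma_le_1,\qquad w_l=\int d_u(y^l)\,u\,d\mu_l(u),\qquad0\le\sigma_l=\sigma_l(\xi)\le c_0/k. \tag{9}$$

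*Then all these points lie in $\Omega$. Suppose also that, for some $i\le j$,*

$$\sum_{l=i}^{j-1}\mu_l(\mathbb S)\le c_0t^{-(d-1)/2},\quad\text{and either } i=0\text{ or }\sum_{l=i}^{j-1}\sigma_l\ge t\text{ for all }\xi. \tag{10}$$

*Then $\|y^j\|\ge1+t/8$ on a subset of $U$ of relative measure at least $c(d)>0$.*

*Proof.* Put $\tilde y^l=y^l-w_l$. Assume inductively that $y^0,\dots,y^l$ lie in $\Omega$ and have norm at least one. Since $\|w_l\|\le\|y^l\|-1$, we have $\|\tilde y^l\|\ge1$. Also, with $d_u=d_u(y^l)$,

$$\|\tilde y^l\|^2=\|y^l\|^2-2\int d_u(1+d_u)\,d\mu_l+\|w_l\|^2\le\|y^l\|^2-2\|w_l\| .$$

Thus $\|\tilde y^l\|\le\|y^l\|-\|w_l\|/2$. Summation gives $\sum_{s\le l}\|w_s\|\le2(t+c_0)\le4c_0$. Hence $\tilde y^l$ and $y^{l+1}$ are within $6c_0$ of $\xi$ and lie in $\Omega$. It follows that

$$\|y^{l+1}\|\ge\|\tilde y^l\|+\sigma_l/4\ge1, \tag{11}$$

which completes the induction.

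*Many final directions are rarely sampled.* The map $\Psi(\xi)=y^j/\|y^j\|$ is $3$-Lipschitz and moves each point by at most $6c_0$. For small $c_0$, its image therefore lies in $\Omega$ and contains $U'=\mathbb S\cap B(u_0,1/20)$. To see the second assertion, fix $\zeta\in U'$ and apply Brouwer's theorem to $\xi\mapsto\xi+\zeta-\Psi(\xi)$, in the chart given by projection onto $u_0^\perp$.

Put $O_\zeta=\mathbb S\cap B(\zeta,4\sqrt t)$. Call $\zeta\in U'$ *light* if $\sum_{l=i}^{j-1}\mu_l(O_\zeta)\le1/32$. By Fubini's theorem and (10), the mean of this sum over $U'$ is $O(c_0)$. So at least half of $U'$ is light. As $\Psi$ is $3$-Lipschitz and covers $U'$, the preimage of the light set has relative measure at least $c(d)$.

*A light final direction forces a violation.* Suppose that $\zeta=\Psi(\xi)$ is light but $\|y^j\|<1+t/8$. Put $m_l=\mu_l(O_\zeta)$. We show by descending induction that

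$$\|w_l\|\le4tm_l\qquad(i\le l<j). \tag{12}$$

If this holds for the indices after $l$, then (11) gives

$$\|\tilde y^l\|+\tfrac14\sum_{s=l}^{j-1}\sigma_s\le\|y^j\|+\sum_{s=l+1}^{j-1}\|w_s\|<1+t/4 .$$

Thus $\|\tilde y^l\|\le1+t$ and $\sum_{s=l}^{j-1}\sigma_s<t$, and consequently $\|\tilde y^l-\zeta\|\le2t$. Therefore $\langle u,\tilde y^l\rangle-1$ is at most $t$ on $O_\zeta$, and at most $-t$ on the rest of $\mathbb S$.

Let $a$ and $b$ be the $\mu_l$-integrals of $d_u$ over $O_\zeta$ and its complement. Then

$$0\le\int d_u^2\,d\mu_l-\|w_l\|^2=\int d_u\left(\langle u,\tilde y^l\rangle-1\right)d\mu_l\le t(a-b).$$

So $b\le a$ and $\|w_l\|\le2a$. The Cauchy–Schwarz inequality gives $a^2\le m_l\int d_u^2\,d\mu_l\le m_l(ta+4a^2)$. Hence $a\le2tm_l$, proving (12).

Finally, (11) and (12) imply $\|y^i\|+\frac14\sum_{l=i}^{j-1}\sigma_l<1+t/4$. This contradicts both alternatives in (10). □

In the examples, $\xi$ is uniform on $U$, and the lemma is applied after conditioning on the samples. Its Lipschitz hypothesis follows from the nonexpansiveness of the iterations. All starting points are within distance two of the indicated solution, so a translation and scaling by $1/2$ give the normalization of Section 2. The constant $c_1>0$ is chosen sufficiently small after $c_0$.

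**Example 4.3 (a Slater ball).** Take $d=n$, $C_u=H_u$ for $u\in\mathbb S$, $A=I$, and the single set $Q=\mathbb R^n$. The solution set is the unit ball around $0$. Start at $x^0=(1+t)\xi$.

The iteration is (9) with $\sigma_l=0$, where $\mu_l$ is $\alpha_l$ times the empirical distribution of the batch. For $t=c_1k^{-2/(n-1)}$, condition (10) holds with $i=0$. Since $v(x^j)=\|x^j\|-1$, Lemma 4.2 proves case (c) of Theorem 4.1.

**Example 4.4 (split feasibility).** Take $d=n$, $\vartheta^2=c_0/k$, the single set $C=\mathbb R^n$, and

$$Ax=\frac{(x,\vartheta x_1)}{\sqrt{1+\vartheta^2}},\qquad Q_u=\frac{H_u\times\{\vartheta\}}{\sqrt{1+\vartheta^2}}\quad(u\in\mathbb S).$$

Then $\|A\|=1$, the only solution is $e_1$, and

$$\phi_u(x)^2=\frac{d_u(x)^2+\vartheta^2(1-x_1)^2}{1+\vartheta^2}.$$

Start at $x^0=(1+t)\xi$, with $t=c_1k^{-2/(n+1)}$. The iteration is (9), with

$$\mu_l(\mathbb S)=h_l:=\frac{\alpha_l\beta}{1+\vartheta^2}\le1,\qquad\sigma_l=h_l\vartheta^2(1-x_1^l).$$

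On $\Omega$ we have $h_l\vartheta^2/4\le\sigma_l\le\vartheta^2$. Every sampled set produces this same drift.

Let $i$ be the largest index with $\sum_{l=i}^{j-1}h_l\ge4t/\vartheta^2$, or let $i=0$ if there is none. Then

$$\sum_{l=i}^{j-1}h_l\le4tk/c_0+1\le c_0t^{-(n-1)/2},$$

and (10) holds. Lemma 4.2 gives $\mathbf E\,v(x^j)\ge ct$. Since $x^j\in\Omega$, we also have $v(x^j)\ge\vartheta/8$. This proves case (a).

**Example 4.5 (convex feasibility).** Here the drift comes from two nearly parallel hyperplanes, which uses up one dimension. Take $A=I$ and the single set $Q=\mathbb R^n$.

First let $n\ge3$ and $d=n-1$. Write $x=(y,z)\in\mathbb R^d\times\mathbb R$, and put

$$\vartheta^2=c_0/k,\qquad\Pi=\{z=0\},\qquad\Pi'=\{z=(1-y_1)\tan\vartheta\}.$$

Let $T$ be the reflection in $\{z=(1-y_1)\tan(\vartheta/2)\}$, followed by $y_2\mapsto-y_2$. It is an isometric involution which exchanges $\Pi$ and $\Pi'$. The collection has two types of sets:

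$$C_u=H_u\times\{0\}\quad\text{and}\quad TC_u,\qquad u\in\mathbb S\cap\Omega .$$

They all contain $(e_1,0)$, which is fixed by $T$. By symmetry, we may assume that the first type has probability $q\le1/2$.

Start on $\Pi'$ with $y^0=(1+t)\xi$, where $t=c_1k^{-2/n}$. Let

$$\rho=(1-y_1)\sin\vartheta-z\cos\vartheta$$

be the signed distance to $\Pi'$. Suppose that $y\in\Omega$ and $z,\rho\ge0$. The first $d$ coordinates of $Tx$ then have inner product at most $-1/10+O(\vartheta)<1$ with every $u\in\mathbb S\cap\Omega$. Hence the projection of $x$ onto any $TC_u$ is its projection onto $\Pi'$.

Let $q_l$ be the fraction of first-type samples in batch $l$. The component $y^l$ follows (9), with

$$\mu_l(\mathbb S)=\alpha_lq_l,\qquad\sigma_l=\alpha_l(1-q_l)\rho_l\sin\vartheta ,$$

and

$$\begin{aligned}z_{l+1}&=(1-\alpha_lq_l)z_l+\alpha_l(1-q_l)\rho_l\cos\vartheta,\\ \rho_{l+1}&=\big(1-\alpha_l(1-q_l)\big)\rho_l+\alpha_lq_lz_l\cos\vartheta+\langle w_l,e_1\rangle\sin\vartheta .\end{aligned}$$

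As $\langle w_l,e_1\rangle\ge0$, the inequalities $z_l,\rho_l\ge0$ persist. They give $0\le\sigma_l\le\vartheta^2$, so the first assertion of Lemma 4.2 applies. On $\Omega$ we have $z_l\cos\vartheta+\rho_l\ge\frac14\sin\vartheta$. Therefore

$$v(x^l)\ge\tfrac18\sin\vartheta,\qquad\rho_{l+1}\ge(1-\alpha_l)\rho_l+\tfrac14\alpha_lq_l\sin\vartheta. \tag{13}$$

We now verify (10) with probability bounded below. Put $\Delta_0=2+32t/\sin^2\vartheta$. By the choice of $t$,

$$32(\Delta_0+1)\le c_0t^{-(n-2)/2}.$$

If $q\sum_{l<j}\alpha_l<\Delta_0$, Markov's inequality gives (10), with $i=0$, with probability at least $1/2$.

Otherwise choose $i$ such that $\Delta:=q\sum_{l=i}^{j-1}\alpha_l\in[\Delta_0,\Delta_0+1]$. Define $\pi_i=0$ and $\pi_{l+1}=(1-\alpha_l)\pi_l+\alpha_lq_l$, and put

$$X=\sum_{l=i}^{j-1}\alpha_lq_l,\qquad Y=\sum_{l=i}^{j-1}\alpha_l(1-q_l)\pi_l .$$

These variables do not depend on $\xi$. By (13), $\rho_l\ge\frac14\pi_l\sin\vartheta$. Thus $\sum_{l=i}^{j-1}\sigma_l\ge\frac14Y\sin^2\vartheta$ for every $\xi$.

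We have $\sum_{l=i}^{j-1}\alpha_l\pi_l=X-\pi_j$ and $0\le\pi_j\le1$. Also, $q_l$ is independent of the earlier batches. Hence

$$Y\le X,\qquad\mathbf EY\ge(1-q)(\Delta-1)\ge\Delta/4,\qquad\mathbf EX^2\le\Delta^2+\Delta\le2\Delta^2 .$$

The event $\{X>32\Delta\}$ contributes at most $\Delta/16$ to $\mathbf EY$, and $\{Y<\Delta/8\}$ contributes at most $\Delta/8$. Consequently,

$$\mathbf P\{X\le32\Delta,\ Y\ge\Delta/8\}\ge1/512 .$$

On this event (10) holds. Since $u=y^j/\|y^j\|$ lies in $\mathbb S\cap\Omega$, we have $v(x^j)\ge\|y^j\|-1$, and Lemma 4.2 gives $\mathbf E\,v(x^j)\ge ct$. Together with (13), this proves case (b) for $n\ge3$.

For $n=2$, use only the two lines $\Pi,\Pi'$, and start on $\Pi'$ with $y_1=1/2$. The same recursions hold with $w_l=0$. In $k$ steps, $y_1$ increases by at most $c_0$, so $v(x^j)\ge\frac18\sin\vartheta$. This completes the proof of Theorem 4.1. □

**Remark 4.6.** In Example 4.3, for any $\mathcal P$, the mean of $\mathcal F$ over the sphere of radius $1+t$ is $O(t^{(n+3)/2})$, while $v=t$ there. Thus no choice of distributions makes this problem linearly regular. Moreover, converting the bound $\mathcal F=O(1/k)$ through an inequality between $\mathcal F$ and $v$ cannot give an exponent above $2/(n+3)$. The gain in Theorem 3.3 comes from the term $h_{\mathcal E}(g_i)$ in Lemma 3.1, which is linear in the violation.

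**Remark 4.7.** Examples 4.3 and 4.4 work for each realization of the samples. Their bounds therefore hold for every selection rule that is independent of the starting point, including cyclic rules. By contrast, suppose that one always selects in each collection a constraint with at least half the largest violation. Lemma 3.1 then gives $\sum_jv(x^j)^2=O(1)$, and so the exponent $1/2$ in every dimension. The two lines in Example 4.5 show that no selection rule improves this exponent.

## 5 Conclusion

For consistent problems in fixed dimension and step sizes at most $1/L$, we found the best worst-case exponent that a choice of sampling distributions can give the random projection method. The exponents for split feasibility and convex feasibility differ as soon as $n\ge4$, and larger mini-batches improve neither.

The upper and lower bounds differ by logarithmic factors. The distributions in Section 3 are constructed from the whole problem, and we do not claim that they can be computed efficiently. Without a Slater ball, two questions remain open: whether the last iterate attains the same exponents, and whether the averaged point can exceed them.
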